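\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\ta}{\theta}
\newcommand{\sa}{\sigma}
\newcommand{\Bin}{\mathrm{Binom}}

\title{How Far Tulap Inference Extends Beyond Binomial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awan and Slavkovi\'c showed that adding Tulap noise to a binomial count gives the uniformly most powerful one-sided tests for a proportion under $\ep$-Differential Privacy (DP). We ask whether these tests remain valid when the count is replaced by a sum of independent observations in $[0,1]$ and nothing else is changed. For every $\al\le 1/40$, we prove that the test keeps its level $\al$ for all sample sizes, all null means and all such data if and only if $\ep\le\log\frac{1-\al}{\al}$. In particular, when $\ep\le\log 39$, the equal-tailed $95\%$ Tulap interval for a proportion is a $95\%$ interval for the mean of any distribution on $[0,1]$, at every sample size. For other levels and budgets, the test is valid whenever its cutoff exceeds an explicit bound, about $\sqrt2$ binomial standard deviations above the null mean of the sum.

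We also prove a matching lower bound on the noise. If the fractional part of an additive noise is not uniform, as for Laplace and Gaussian noise, then at every level and every large sample size its binomial cutoff is invalid for some bounded distribution. Consequently, in the above range of $\al$ and $\ep$, Tulap noise is the stochastically smallest $\ep$-DP additive noise whose binomial cutoffs are valid for bounded data at all sample sizes.
\end{abstract}

\noindent{\bf Keywords}: Bounded Mean, Hypothesis Test, Confidence Interval, Least Favorable Distribution, Tulap Distribution, Tail Inequality

\tableofcontents

\section{Introduction}

Differential Privacy (DP), due to \citet{Dwork2006}, protects individuals by requiring that a released statistic be random. Inference from the release must then account for both the sampling error and the added noise. For binary data, \citet{Awan2019} do this exactly. They add noise from their Truncated-Uniform-Laplace (Tulap) distribution to the sample sum, and they show that comparing the result with a cutoff is the uniformly most powerful (UMP) private one-sided test. Their $p$-values and one-sided confidence intervals are functions of the same noisy sum.

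The release is just as private when the observations are arbitrary numbers in $[0,1]$, such as scores, losses or clamped measurements. The null distribution of the sum is then unknown. Since the Bernoulli law has the largest variance for a given mean, one may hope that the binomial cutoff is still valid. Variance alone does not settle this. The probability of rejection is an S-shaped function of the sum, so Jensen's inequality does not apply, and a sum on a slightly finer lattice can have a heavier tail than the binomial. In this paper we show that for $\al\le1/40$ the binomial cutoff is valid with Tulap noise, up to a sharp limit on $\ep$. We also show that the same statement is false for Laplace and Gaussian noise.

\medskip
{\bfseries\large Related work}
\citet{AwanVadhan2023} extend the UMP tests of \citet{Awan2019} to $f$-DP and exchangeable binary data, and \citet{Kao2025} compare private intervals for a proportion. \citet{Chen2026} give near-optimal private tests for simple and monotone likelihood ratio hypotheses. Any method for binary data can be applied to bounded data by first rounding each observation at random to $0$ or $1$; see \citet{Chen2008} and, under local privacy, \citet{Waudby2023}. Rounding typically adds variance of order $n$ to the released sum.

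Without privacy, \citet{Hoeffding1963} showed that a sum of independent bounded variables is dominated by the binomial in expectations of convex functions. \citet{Bentkus2004} deduced that its tail at an integer is at most $e$ times the binomial tail. He also noted that arguments which apply to martingales, as this one does, must lose a factor of at least $2$. Exact comparisons are classical for Bernoulli trials with unequal success probabilities \citep{Hoeffding1956}, where an exception arises at very small counts \citep{Mattner2015}. Our limit on $\ep$ has the same origin. The test of \citet{Gaffke2005}, proved valid by \citet{Vlassis2026}, reduces to the Clopper--Pearson procedure on binary data and adapts to the variance \citep{Ming2026}. It is not private, and it cannot be computed from the sum. Our proof uses a covariance identity from Stein's method \citep{Stein1986} and a leave-one-out inequality. Leave-one-out arguments for non-private mean tests are developed by \citet{Zhu2026}.

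Optimal additive noise is studied by \citet{Ghosh2012} for counts and by \citet{Geng2016} for real statistics, where the best staircase distribution depends on the loss. \citet{AwanRamasethu2024} show that Tulap noise maximizes the probability of an interval of integer length among $\ep$-DP noises, and that it need not do so for other lengths.

\medskip
{\bfseries\large Our contributions}
The approaches above either change the statistic or lose a constant factor in the level. We keep both the statistic and the cutoff of \citet{Awan2019}, under pure DP.

In Section \ref{s:cutoff} we prove that, after Tulap noise is added, the binomial has the largest tail among sums of independent $[0,1]$-valued variables with a given common mean, at every point beyond an explicit bound (Theorem \ref{t:tail}). In Section \ref{s:level} we show that for $\al\le1/40$, the Tulap test is valid for all sample sizes and null means exactly when $\ep\le\log\frac{1-\al}\al$ (Theorem \ref{t:level}). Section \ref{s:CI} gives the resulting confidence intervals.

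In Section \ref{s:noise} we show that the noise cannot be improved. For every noise whose fractional part is not uniform, we construct two-point distributions on which binomial cutoffs fail for all large $n$ (Theorem \ref{t:uniform}). We deduce that every $\ep$-DP noise whose binomial cutoffs are valid for all $n$ is stochastically at least as large as Tulap noise (Theorem \ref{t:smallest}). The uniform component of the Tulap distribution was introduced to randomize a discrete test, and these results show that it is also needed for validity beyond binary data. Section \ref{s:discussion} lists what remains open, and Section \ref{s:proofs} contains the full proofs.

\section{Hypothesis testing}

\subsection{Background and notation}

Write $x_+=\max\{x,0\}$. A randomized release satisfies \emph{$\ep$-DP} if changing one observation multiplies the probability of any set of outputs by at most $e^\ep$. Noise is always independent of the data.

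\begin{defn}[Tulap noise: \citealp{Awan2019}]
Let $b=e^{-\ep}$. Let $L$ be integer-valued with $P(L=\ell)=\frac{1-b}{1+b}b^{|\ell|}$, and let $U\sim\mathrm{Unif}(-\frac12,\frac12)$ be independent of $L$. Then $N=L+U$ has the distribution $\mathrm{Tulap}(0,b,0)$. We also allow $b=0$, meaning $N=U$.
\end{defn}

Note that $P(L\ge1)=\frac b{1+b}=\frac1{1+e^\ep}$. Throughout, $Y_1,\dots,Y_n$ are independent random variables in $[0,1]$, and $S=\sum_iY_i$. A shift by at most $1$ changes the density of $N$ by a factor of at most $e^\ep$ almost everywhere, so releasing $Z=S+N$ satisfies $\ep$-DP.

\begin{defn}[Tulap test]
Let $\ta_0,\al\in(0,1)$, and let $m$ solve $P(X+N\ge m)=\al$ for $X\sim\Bin(n,\ta_0)$. The \emph{Tulap test} rejects when $S+N\ge m$. We call it \emph{valid for bounded data} if $P(S+N\ge m)\le\al$ whenever $\EE Y_i\le\ta_0$ for all $i$.
\end{defn}

For iid Bernoulli$(\ta)$ data, the Tulap test is UMP among $\ep$-DP level $\al$ tests of $H_0:\ta\le\ta_0$ versus $H_1:\ta>\ta_0$ \citep[Theorem 2.4 and Corollary 2.13]{Awan2019}.

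\subsection{Problem setup and the convex gap}

Fix $\ta\in(0,1)$, suppose that $\EE Y_i=\ta$ for all $i$, and let $X\sim\Bin(n,\ta)$. We use the constants
\begin{equation}\label{e:const}
\lambda=n\ta,\quad \sa^2=n\ta(1-\ta),\quad \eta=\tfrac12-\ta,\quad d=\sqrt{2\sa^2+\eta^2},\quad m_0=\lambda+d .
\end{equation}
Define the \emph{convex gap}
\[G(t)=\EE(X-t)_+-\EE(S-t)_+ .\]
It is nonnegative by Jensen's inequality, and it vanishes outside $(0,n)$. For a cutoff $m$, put $g_\ell=G(m-\frac12+\ell)$ for $\ell\in\ZZ$. Since $P(x+U\ge m)=(x-m+\frac12)_+-(x-m-\frac12)_+$, conditioning on $L$ and using its symmetry gives
\begin{equation}\label{e:diff}
\begin{aligned}
P(X+N\ge m)-P(S+N\ge m)&=\sum_{\ell\in\ZZ}P(L=\ell)(g_\ell-g_{\ell+1})\\
&=\frac{(1-b)^2}{1+b}\sum_{r\ge0}b^r(g_{-r}-g_{r+1}).
\end{aligned}
\end{equation}
Because of $U$, we only have to compare values of $G$ at points an integer apart. The following lemma makes this comparison, and it is the main step of the paper.

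\begin{lem}\label{l:ratio}
Suppose that $m_0<n-\frac12$. There is $h>0$, depending only on $n$ and $\ta$, such that for all $t\in\RR$,
\[G(t)-G(t+1)\ge h\left(t+\tfrac12-m_0\right)\big(\ta G(t)+(1-\ta)G(t+1)\big).\]
If $\ta\le\frac12$, then $1/h\le3\sa^2$.
\end{lem}
\begin{proof}[Proof Sketch.]
Write $G(t)$ as the expected gain in $(S-t)_+$ from rounding every observation at random. For a fixed data set, we compare this gain with the gains for the $n$ data sets which omit one observation. The comparison is concave in each observation on either side of the hyperplane $S=t$, so it need only be checked on that hyperplane. There it follows from a covariance identity. Taking expectations gives the result.
\end{proof}

\subsection{Binomial data are least favorable}\label{s:cutoff}

\begin{thm}\label{t:tail}
Let $b\in[0,1)$ and $\ta\in(0,1)$. With the constants in \eqref{e:const}, set
\[c=\min\{b,\ 3b\sa^2,\ \eta_+\},\qquad m^*=\min\{m_0+c,\ n-\tfrac12\}.\]
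If $Y_1,\dots,Y_n\in[0,1]$ are independent with $\EE Y_i\le\ta$, and $X\sim\Bin(n,\ta)$, then
\[P(S+N\ge m)\le P(X+N\ge m)\qquad\text{for all } m\ge m^*.\]
In particular, this holds for all $m\ge n\ta+\sqrt{2n\ta(1-\ta)}+1$, whatever the value of $b$.
\end{thm}
\begin{proof}[Proof Sketch.]
By Lemma \ref{l:ratio}, the sequence $g_\ell$ decreases to the right of the cutoff, and it cannot decrease too quickly to the left. Summing these inequalities shows that \eqref{e:diff} is nonnegative. The term $c$ compensates for right skewness when $\ta<\frac12$.
\end{proof}

\begin{remark}
When $m+\frac12$ is an integer, $x\mapsto P(x+N\ge m)$ is linear between integers. Equality then holds in Theorem \ref{t:tail} whenever all means equal $\ta$ and all but one of the observations are binary. So there is no room for an additive approximation error in the proof.

For $b=0$ the theorem concerns the classical randomized binomial test. It states that $\int_{k-1}^kP(S>x)\,dx\le P(X\ge k)$ for integers $k\ge m_0+\frac12$. This is stronger than the same bound on $P(S\ge k)$, because it also counts the mass of $S$ between $k-1$ and $k$. For $b>0$ we must further control thresholds near and below the mean, where the comparison is reversed.
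\end{remark}

\subsection{A sharp threshold for the privacy budget}\label{s:level}

The condition $m\ge m^*$ can be checked for any given test. We now give a condition which depends on neither $n$ nor $\ta_0$. Define
\[\al^*=\min\left\{\frac1{40},\ \frac1{1+e^\ep}\right\}.\]

\begin{thm}\label{t:level}
Let $\ep>0$.
\begin{enumerate}[1)]
\item If $\al\le\al^*$, then the Tulap test is valid for bounded data for every $n\ge1$ and every $\ta_0\in(0,1)$.
\item If $\frac1{1+e^\ep}<\al<\frac12$, then for every $n$ and all sufficiently small $\ta_0>0$, the Tulap test rejects with probability greater than $\al$ on the constant data $Y_i=\ta_0$.
\end{enumerate}
Hence for $\al\le\frac1{40}$, the test is valid for bounded data for all $n$ and $\ta_0$ if and only if $\ep\le\log\frac{1-\al}\al$.
\end{thm}
\begin{proof}[Proof Sketch.]
For 1) we show that $P(X+N\ge m^*)\ge\al^*$ for all $n$ and $\ta$, so that the cutoff is at least $m^*$. In 2) the cutoff is below $\frac12$, which makes the probability of rejection a concave function of $S$.
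\end{proof}

\begin{remark}
Fix any $\ep>0$, $\ta_0\in(0,1)$ and $\al<1-\Phi(\sqrt2)\approx0.0786$, where $\Phi$ is the standard normal cdf. By the central limit theorem, the cutoff exceeds $m^*$ for all large $n$. For those $n$, Theorem \ref{t:tail} shows that the test is valid for bounded data, with no asymptotic error. This covers one-sided tests at $\al=0.05$.
\end{remark}

\begin{cor}\label{c:minimax}
Let $\al\le\al^*$ and $0<\ta_0<\ta_1<1$. Suppose that the type II error $\beta$ of the Tulap test on iid Bernoulli$(\ta_1)$ data is at most $\al^*$. Then its type II error is at most $\beta$ whenever $\EE Y_i\ge\ta_1$ for all $i$. No $\ep$-DP test with level $\al$ under $\EE Y_i\le\ta_0$ has a smaller worst-case type II error over these alternatives.
\end{cor}
\begin{proof}
Apply Theorem \ref{t:level} at level $\beta$ to the data $1-Y_i$ and the noise $-N$. Any competing test restricts to an $\ep$-DP level $\al$ test on binary data, where the Tulap test is UMP.
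\end{proof}

Rounding each observation gives the errors $\al$ and $\beta$ at every distribution with mean $\ta_0$ and $\ta_1$, respectively. Under the conditions of Corollary \ref{c:minimax}, omitting the rounding never increases either error.

\section{Confidence intervals}\label{s:CI}

Let $p(\ta,z)=P(X+N\ge z)$ for $X\sim\Bin(n,\ta)$. The one-sided $p$-value of \citet{Awan2019} is $p(\ta,Z)$. Their one-sided and equal-tailed (Bonferroni) intervals are
\[C^*_\al=\{\ta\mid p(\ta,Z)\ge\al\},\qquad C^1_\al=\{\ta\mid \al/2\le p(\ta,Z)\le1-\al/2\}.\]

\begin{cor}
Let $Y_1,\dots,Y_n\in[0,1]$ be independent with common mean $\ta$, and let $Z=S+N$. Then $P(\ta\in C^*_\al)\ge1-\al$ if $\al\le\al^*$, and $P(\ta\in C^1_\al)\ge1-\al$ if $\al\le2\al^*$. In particular, $C^1_{0.05}$ has coverage at least $95\%$ for every $n$ when $\ep\le\log39\approx3.66$.
\end{cor}
\begin{proof}
If $\ta\in\{0,1\}$, the data are binary and the coverage is exact. Otherwise, $\{p(\ta,Z)\le\al\}$ is the event that the Tulap test of $\ta$ rejects, and Theorem \ref{t:level} applies. Replacing $Y_i$ by $1-Y_i$ and $N$ by $-N$ gives the same bound for $1-p(\ta,Z)$.
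\end{proof}

\section{A lower bound on the noise}\label{s:noise}

We now replace $N$ by an arbitrary real random variable $N'$, whose distribution does not depend on $n$.

\begin{defn}[Safe noise]
We call $N'$ \emph{safe at $(n,\al)$} if the following holds. Whenever $\ta$ and $m$ satisfy $P(X+N'\ge m)=\al$ for $X\sim\Bin(n,\ta)$, we have $P(S+N'\ge m)\le\al$ for all iid $Y_i\in[0,1]$ with mean $\ta$.
\end{defn}

\begin{thm}\label{t:uniform}
Let $\al\in(0,1)$, and suppose that $N'$ modulo $1$ is not uniform. Then $N'$ is not safe at $(n,\al)$ for any sufficiently large $n$. More precisely, there is $\kappa>0$ such that for all large $n$, some distribution on two points of $[0,1]$ has rejection probability at least $\al+\kappa/\sqrt n$ at a level $\al$ binomial cutoff for its own mean.
\end{thm}
\begin{proof}[Proof Sketch.]
Shrink the value $1$ by an amount of order $1/n$, and raise its probability to preserve the mean. The effect on the variance is negligible, but the lattice of $S$ moves by a constant near the cutoff. We choose the cutoff so that the lattice moves across a set of residues to which $N'$ gives too little mass.
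\end{proof}

\begin{remark}\label{r:examples}
Laplace and Gaussian noise of any scale satisfy the hypothesis of Theorem \ref{t:uniform}, since their characteristic functions do not vanish at $2\pi$. For $(\ep,\delta)$-DP with $\delta>0$, \citet{Awan2019} truncate $N$ to an interval $[-y,y]$, where $y$ is strictly decreasing in $\delta$. Modulo $1$, the truncated density has a jump at $y$ unless $2y\in\ZZ$. So for each $\ep$, the theorem also applies to this noise for all but countably many $\delta$.
\end{remark}

Call $N'$ an \emph{$\ep$-DP noise} if $P(N'\pm1\in E)\le e^\ep P(N'\in E)$ for all Borel sets $E$. This is necessary for $S+N'$ to satisfy $\ep$-DP.

\begin{thm}\label{t:smallest}
Let $N'$ be an $\ep$-DP noise which is safe at $(n,\al)$ for some $\al\in(0,1)$ and infinitely many $n$. Let $N\sim\mathrm{Tulap}(0,e^{-\ep},0)$. Then
\[P(|N'-a|\le y)\le P(|N|\le y)\qquad\text{for all } a\in\RR \text{ and } y\ge0.\]
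If $\al\le\al^*$, then $N$ itself is safe at $(n,\al)$ for every $n$, so the bound is attained.
\end{thm}
\begin{proof}[Proof Sketch.]
The bound is known when $2y$ is an integer. By Theorem \ref{t:uniform}, $N'$ is uniform modulo $1$, which allows us to interpolate linearly between these values of $y$.
\end{proof}

Privacy alone does not imply this bound. For large $\ep$, Laplace noise puts more mass on $[-\frac14,\frac14]$ than Tulap noise does \citep[Example 1]{AwanRamasethu2024}.

\section{Discussion and future directions}\label{s:discussion}

For $\al\le1/40$, we found exactly the budgets at which the pure DP tests of \citet{Awan2019} are valid for all independent bounded data. At those budgets, no private additive noise with the same property is smaller than Tulap noise.

The limit $\ep\le\log\frac{1-\al}\al$ is sharp, but we do not claim that the constants $\frac1{40}$ and $\sqrt2$ are. We do not know whether the equivalence in Theorem \ref{t:level} holds for all $\al<\frac12$. Our proof also bounds each mean separately, and it would be useful to assume only a bound on their average.

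The intervals of Section \ref{s:CI} depend only on the noisy sum, so they do not become shorter when the data have small variance. A natural next problem is to find a private interval which is valid in finite samples, agrees with the Tulap interval on binary data, and adapts to the variance. For $\delta>0$, Remark \ref{r:examples} shows that truncated Tulap noise is in general not safe, and the best replacement is unknown.

\section{Detailed proofs and technical lemmas}\label{s:proofs}

We use the constants in \eqref{e:const}, and we write $\mu=n(1-\ta)$, so that $\sa^2=\ta\mu$.

\begin{lem}\label{l:facts}
We have $m_0<n-\frac12$ if and only if $\mu>1+2\ta-\ta/n$. In that case
\[n\ge2,\qquad d\ge\tfrac12+\ta,\qquad \sa^2\ge3\ta^2,\qquad n-m_0\ge\mu/6 .\]
\end{lem}
\begin{proof}
The condition $m_0<n-\frac12$ says that $d<\mu-\frac12$. The equivalence follows from the identity $(\mu-\frac12)^2-d^2=\mu(\mu-1-2\ta+\ta/n)$, and from the fact that $\mu>1+2\ta-\ta/n$ implies $\mu>1$.

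Now $\mu>1$ gives $n\ge2$ and $d^2\ge2\ta+\eta^2=(\frac12+\ta)^2$. It also gives $\ta/n<1-\ta$, so $\mu>3\ta$ and $\sa^2\ge3\ta^2$. If $\mu\le3$, then $n-m_0>\frac12\ge\mu/6$. If $\mu\ge3$, then $d^2/\mu^2\le2/\mu+1/(4\mu^2)\le25/36$, so $n-m_0=\mu-d\ge\mu/6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:ratio}.]
For a vector $y$ with entries in $[0,1]$, let $|y|=\sum_iy_i$, and let $W=\sum_iB_i$ with independent $B_i\sim\mathrm{Bern}(y_i)$. Since $\EE W=|y|$, we may define
\[\ga_t(y)=\EE(W-t)_+-(|y|-t)_+=\EE(t-W)_+-(t-|y|)_+\ge0 .\]
Then $G(t)=\EE\ga_t(Y_1,\dots,Y_n)$. Let $y^{(i)}$ be $y$ with its $i$th entry deleted, and let $W^{(i)}=W-B_i$. Set
\[t_0=m_0+\eta,\qquad \rho=\frac d{d+1-\ta-t_0/n},\qquad A(t)=\lambda+\rho(t-t_0).\]
Here $\rho>0$, because $t_0<n$ and $d>\ta$. We will show that for all $t\in\RR$ and $y\in[0,1]^n$,
\begin{equation}\label{e:point}
\Psi(y):=\sum_iy_i\,\ga_{t-1}(y^{(i)})-A(t)\,\ga_t(y)\ge0 .
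\end{equation}

\emph{Step 1: \eqref{e:point} holds when $|y|=t$.} We may assume that $\ga_t(y)>0$, so that $t>0$. Put $V=t-W$, $V_i=t-1-W^{(i)}$ and $u_i=\EE(V_i)_+$. Since $|y^{(i)}|\ge t-1$, we have
\[\ga_t(y)=\EE V_+,\qquad \ga_{t-1}(y^{(i)})=u_i,\qquad \sum_iy_iu_i=\EE[WV_+].\]
Let $a=\EE[WV_+]/\EE V_+$. We must show that $a\ge A(t)$.

The function $f(v)=v(v-1)_+$ satisfies $vf(v)\ge v_+v(v-1)$ and $f(v+1)-f(v)\le2v_+$ for all real $v$. Writing $V=\sum_i(y_i-B_i)$ and conditioning on each $B_i$ gives
\[\EE[V_+V(V-1)]\le\EE[Vf(V)]=\sum_iy_i(1-y_i)\EE[f(V_i+1)-f(V_i)]\le2\sum_iy_i(1-y_i)u_i .\]
If $y_i\ge y_j$, then $W^{(i)}$ is stochastically at most $W^{(j)}$, so $u_i\ge u_j$. Thus $u_i$ and $1-y_i$ are oppositely ordered. Chebyshev's sum inequality with weights $y_i/t$, followed by $\sum_iy_i^2\ge t^2/n$, gives
\[\sum_iy_i(1-y_i)u_i\le\frac{\sum_iy_i(1-y_i)}t\sum_iy_iu_i\le\Big(1-\frac tn\Big)a\,\EE V_+ .\]
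Under the probability measure with density $V_+/\EE V_+$, the mean of $V$ is $t-a$. Jensen's inequality for $v(v-1)$ under this measure now shows that
\[Q(t,a):=(t-a)(t-a-1)-2a(1-t/n)\le0 .\]
The quadratic part of $Q$ is $t^2-2(1-\frac1n)ta+a^2$, so $Q$ is convex on $\RR^2$. Using $t_0-\lambda=d+\eta$, we find that at the point $(t_0,\lambda)$,
\[Q=d^2-\eta^2-2\sa^2=0,\qquad \partial_tQ=2d,\qquad \partial_aQ=-2(d+1-\ta-t_0/n)=-2d/\rho .\]
Hence $0\ge Q(t,a)\ge2d(t-t_0)-(2d/\rho)(a-\lambda)$, which says that $a\ge A(t)$.

\emph{Step 2: \eqref{e:point} holds for all $y$.} On the region $\{|y|\ge t\}$, we have $\Psi(y)=\EE[(W-A(t))(t-W)_+]$, which is affine in each coordinate. On the region $\{|y|\le t\}$,
\[\Psi(y)=\EE[(W-A(t))(W-t)_+]-\sum_iy_i\big(|y^{(i)}|+1-t\big)_+ ,\]
which is concave in each coordinate. Suppose that $|y|\ne t$ and that some coordinate lies in $(0,1)$. We can move this coordinate within the region containing $y$, without increasing $\Psi$ from its initial value, to a point where it equals $0$ or $1$ or where $|y|=t$. After at most $n$ moves, either $|y|=t$ and Step 1 applies, or $y\in\{0,1\}^n$ and $\Psi(y)=0$.

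\emph{Step 3: taking expectations.} Let $G_i(t)=\EE\ga_t(Y^{(i)})$, the convex gap of the sample without $Y_i$. By \eqref{e:point} and independence,
\begin{equation}\label{e:loo}
\ta\sum_iG_i(t-1)\ge A(t)G(t).
\end{equation}
By convexity, $(S-t)_+\le Y_i(S-Y_i+1-t)_++(1-Y_i)(S-Y_i-t)_+$, with equality for binary data. Therefore $G(t)\ge\ta G_i(t-1)+(1-\ta)G_i(t)$. We sum over $i$, multiply by $\ta$, and apply \eqref{e:loo} at $t$ and $t+1$, to obtain
\[\ta\big(n-A(t)\big)G(t)\ge(1-\ta)A(t+1)G(t+1).\]
Put $w=t+\frac12-m_0$ and $v=\sa^2+\ta(1-\ta)\rho$. Then $t-t_0=w-(1-\ta)$, so
\[\ta\big(n-A(t)\big)=v-\ta\rho w,\qquad (1-\ta)A(t+1)=v+(1-\ta)\rho w .\]
This proves the inequality of the lemma with $h=\rho/v$. Finally,
\[\frac1h=\frac{\sa^2}\rho+\frac{\sa^2}n=\frac{\sa^2}d\Big(d+2\eta-\frac\eta n\Big),\]
which is at most $3\sa^2$ when $\eta\ge0$, because $\eta\le d$.
\end{proof}

\begin{lem}\label{l:seq}
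Let $h>0$, $\ta\in(0,1)$, $b\in[0,1)$ and $s\ge\min\{b,\,b/h,\,(\frac12-\ta)_+\}$. Let $(g_\ell)_{\ell\in\ZZ}$ be nonnegative and finitely supported, with
\begin{equation}\label{e:seq}
g_\ell-g_{\ell+1}\ge h(\ell+s)\big(\ta g_\ell+(1-\ta)g_{\ell+1}\big)\qquad\text{for all }\ell\in\ZZ.
\end{equation}
Then $\sum_{r\ge0}b^rg_{-r}\ge\sum_{r\ge0}b^rg_{r+1}$.
\end{lem}
\begin{proof}
Inequality \eqref{e:seq} remains true if $s$ is decreased. It also remains true if $\ta$ is replaced by any value in $[0,\ta]$. Indeed, if $\ell+s\ge0$, then $g_\ell\ge g_{\ell+1}$ and the right side does not increase. If $\ell+s<0$, then either $g_\ell\ge g_{\ell+1}$ and the inequality is trivial, or $g_\ell<g_{\ell+1}$ and again the right side does not increase.

\emph{Case 1: $s\ge(\frac12-\ta)_+$.} We may assume that $\ta\le\frac12$ and $s=\frac12-\ta$. Put $\Delta_r=g_{-r}-g_{r+1}$ and $\Sigma_R=\sum_{r=0}^R(r+\frac12)\Delta_r$, with $\Sigma_{-1}=0$. We claim that $\Sigma_R\ge0$ for all $R$. Sum \eqref{e:seq} over $|\ell|\le R$. For $-R<j\le R$, the coefficient of $g_j$ on the right is $h(j-\frac12)$, so
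\[\frac{\Delta_R}h\ge-\Sigma_{R-1}+(1-\ta)(R+s)g_{R+1}-\ta(R-s)g_{-R}\ge-\Sigma_{R-1}-(1-\ta)(R+s)\Delta_R .\]
Since $R+\frac12-(1-\ta)(R+s)=\ta(R+1+s)$, it follows that
\[\Sigma_R\ge\Delta_R\big(\ta(R+1+s)-1/h\big).\]
If $\Delta_R<0$, then $g_{R+1}>0$, and \eqref{e:seq} at $\ell=R+1$ forces $h\ta(R+1+s)\le1$. Hence $\Sigma_R\ge0$. If $\Delta_R\ge0$, then $\Sigma_R\ge\Sigma_{R-1}$. The claim follows by induction. As $b^r/(r+\frac12)$ is nonincreasing and tends to $0$, summation by parts gives $\sum_rb^r\Delta_r\ge0$.

In the remaining cases we use \eqref{e:seq} with $\ta=0$, that is, $g_\ell\ge(1+h(\ell+s))g_{\ell+1}$. Summing a geometric series gives
\[\sum_{r\ge0}b^rg_{r+1}\le\frac{g_0}D,\qquad D=(1+hs)\Big(1-\frac b{1+h(1+s)}\Big)=1-b+hs+\frac{bh}{1+h(1+s)} .\]
In particular, the lemma holds if $D\ge1$.

\emph{Case 2: $s\ge b/h$.} Here $D\ge1$.

\emph{Case 3: $b\le s<(\frac12-\ta)_+$.} Then $b\le\frac12$, and we may assume that $s=b$, so that
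\[D=1-b+bh\Big(1+\frac1{1+h(1+b)}\Big).\]
This is nondecreasing in $h$. If $h(1+b)\ge1$, then $D\ge1-b+\frac{3b}{2(1+b)}\ge1$. Suppose instead that $h(1+b)\le1$, so that $D\ge1-b+\frac32bh$. Let
\[\pi_r=b^r\prod_{i=1}^r\big(1-h(i-b)\big)_+,\qquad \Pi=\sum_{r\ge0}\pi_r .\]
Then $\sum_rb^rg_{-r}\ge g_0\Pi$. Since $\pi_{r+1}\le b\pi_r$, we have $\sum_r(r+1)\pi_r\le\Pi/(1-b)$. Summing $\pi_{r+1}\ge b(1-h(r+1-b))\pi_r$ over $r\ge0$ therefore gives
\[\Pi-1\ge b\Pi\Big(1-h\Big(\frac1{1-b}-b\Big)\Big)\ge b\Pi\Big(1-\frac32h\Big).\]
Thus $1/\Pi\le1-b+\frac32bh\le D$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tail}.]
Replacing $Y_i$ by $Y_i+a_i(1-Y_i)$ for a suitable $a_i\in[0,1]$ raises its mean to $\ta$ and does not decrease $S$. So we may assume that $\EE Y_i=\ta$ for all $i$.

If $m\ge n-\frac12$, then $g_\ell=0$ for $\ell\ge1$, and \eqref{e:diff} is nonnegative. Otherwise $m_0+c\le m<n-\frac12$. Lemma \ref{l:ratio} then gives \eqref{e:seq} with $s=m-m_0\ge c\ge\min\{b,b/h,\eta_+\}$, and Lemma \ref{l:seq} shows that \eqref{e:diff} is nonnegative. The last sentence of the theorem holds because $d\le\sqrt2\sa+\frac12$ and $c\le\frac12$.
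\end{proof}

For Theorem \ref{t:level} we need a lower bound on the binomial tail which is uniform in $n$ and $\ta$. Write $T(x)=P(X+U\ge x)$ for $X\sim\Bin(n,\ta)$.

\begin{lem}\label{l:lower}
If $m_0<n-\frac12$ and $\lambda\ge\frac1{20}$, then $T(m_0)\ge(1+\eta_+)/40$.
\end{lem}
\begin{proof}
For every $\lambda$ we have
\begin{equation}\label{e:small}
m_0\le\lambda+\sqrt{2\lambda+\tfrac14}\le\tfrac12+3\lambda .
\end{equation}
If $\lambda\le\frac14$, it follows that $T(m_0)\ge(1-3\lambda)P(X\ge1)\ge(1-3\lambda)(1-e^{-\lambda})$. The last function is log-concave, and it exceeds $0.041>\frac3{80}$ at both $\lambda=\frac1{20}$ and $\lambda=\frac14$. So we assume from now on that $\lambda\ge\frac14$, and we write $m=m_0$.

\emph{Step 1: an integral bound.} By Lemma \ref{l:facts}, $m-\frac12=j+\tau$ with an integer $0\le j\le n-2$ and $\tau\in[0,1)$. Then $T(m)=(1-\tau)P(X\ge j+1)+\tau P(X\ge j+2)$, where
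\[P(X\ge i+1)=\frac{n!}{i!\,(n-1-i)!}\int_0^\ta u^i(1-u)^{n-1-i}\,du .\]
Let $F$ be the log-linear interpolation on $[\frac12,\infty)$ of the values $F(i+\frac12)=i!$. The weighted AM--GM inequality, applied to the integrands, gives
\[T(m)\ge\frac{n!}{F(m)F(n-m)}\int_0^\ta q(u)\,du,\qquad q(u)=u^{m-1/2}(1-u)^{n-m-1/2}.\]
For an integer $k\ge1$, the ratio $F(x)/(x/e)^x$ has logarithmic derivative $\log(k/x)$ on $[k-\frac12,k+\frac12]$. It is therefore largest at $x=k$, where $F(k)=k!/\sqrt k\le e(k/e)^k$. So $F(x)\le e(x/e)^x$ for all $x\ge\frac12$. Together with $n!\ge\sqrt{2\pi n}\,(n/e)^n$ and $\sqrt{2\pi}/e^2>0.339$, this gives
\begin{equation}\label{e:T}
T(m)\ge0.339\,\frac\sa H\,e^{-K},
\end{equation}
where
\[H=\frac{\ta(1-\ta)q(\ta)}{\int_0^\ta q},\qquad K=m\log\frac m\lambda+(n-m)\log\frac{n-m}\mu .\]

\emph{Step 2: an inequality for $H$.} We follow the argument of \citet{Birnbaum1942} for the normal tail. Let $\xi$ have density proportional to $q$ on $[0,\ta]$, and let $J(u)=m+\frac12-(n+1)u$. Then $(u(1-u)q)'=Jq$ and $J(\ta)=d+\eta$. Integration, directly and by parts, gives
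\[\EE J(\xi)=H,\qquad \EE J(\xi)^2=(d+\eta)H+(n+1)\EE[\xi(1-\xi)] .\]
Now use $H^2\le\EE J(\xi)^2$, the tangent bound $\xi(1-\xi)\le\ta(1-\ta)+2\eta(\xi-\ta)$, and $(n+1)(\xi-\ta)=J(\ta)-J(\xi)$. We obtain $(H-d-\eta)(H+2\eta)\le(1+\frac1n)\sa^2$. With $\omega=\eta/\sa$ and $\zeta=d/\sa=\sqrt{2+\omega^2}$, and since $n\ge2$,
\begin{equation}\label{e:H}
(H/\sa-\zeta-\omega)(H/\sa+2\omega)\le\tfrac32 .
\end{equation}

\emph{Step 3: an inequality for $K$.} Let
\[\psi(x)=\frac{x\log x-x+1}{(x-1)^2}=\int_0^1\frac{1-u}{1-u+xu}\,du ,\]
which is decreasing in $x$. We have $\psi(\frac16)=\frac6{25}(5-\log6)<0.77$. For $x\ge1$, the inequality $\log x\le(x-1)/\sqrt x$ gives $\psi(x)\le1/(1+\sqrt x)$. Since $m-\lambda=d=\mu-(n-m)$, and $n-m\ge\mu/6$ by Lemma \ref{l:facts},
\begin{equation}\label{e:K}
K=\frac{d^2}\lambda\psi\Big(\frac m\lambda\Big)+\frac{d^2}\mu\psi\Big(\frac{n-m}\mu\Big)\le\zeta^2\Big((1-\ta)\psi\Big(\frac m\lambda\Big)+0.77\,\ta\Big).
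\end{equation}

\emph{Step 4: the case $\ta\ge\frac12$.} Here $\omega\le0$, and $\sa^2\ge3\ta^2$ gives $\omega^2\le\frac1{12}$. So $\zeta+\omega\le\sqrt2$ and $2\omega\ge-1/\sqrt3$. Since $(2.3-\sqrt2)(2.3-1/\sqrt3)>1.52$, \eqref{e:H} gives $H\le2.3\sa$. By \eqref{e:K}, $K\le\frac{25}{12}\cdot0.77<1.61$. Hence \eqref{e:T} gives $T(m)>0.029>\frac1{40}$.

\emph{Step 5: the case $\ta<\frac12$.} Here $\omega>0$, and $\lambda\ge\frac14$ gives
\[\omega^2=\frac{(1-2\ta)^2}{4\lambda(1-\ta)}\le1-2\ta .\]
As a function of $\omega\in[0,1]$, the product $(3.04-\zeta-\omega)(3.04+2\omega)$ has positive concave factors, so it is log-concave. It exceeds $1.55$ at both endpoints. So \eqref{e:H} gives $H\le3.04\sa$. Next, since $1-\ta\ge2\eta$ and $\zeta\omega\le2$,
\[\frac m\lambda=1+\frac{\zeta(1-\ta)}\sa\ge1+2\zeta\omega\ge1+\zeta^2\omega^2=(1+\omega^2)^2 .\]
Thus $\psi(m/\lambda)\le1/\zeta^2$. By \eqref{e:K} and $\zeta^2\le3-2\ta$,
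\[K\le1-\ta+0.77\,\ta(3-2\ta)=1+1.31\,\ta-1.54\,\ta^2\le1.068+\tfrac23\ta .\]
Hence \eqref{e:T} gives $T(m)\ge0.038\,e^{-2\ta/3}\ge\frac3{80}(1-\frac23\ta)=(1+\eta)/40$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:level}.]
1) Take $\ta=\ta_0$. The tail of $X+N$ is strictly decreasing, so by Theorem \ref{t:tail} it suffices to show that $P(X+N\ge m^*)\ge\al^*$.

\emph{Case 1: $m_0\ge n-\frac12$.} Then $m^*=n-\frac12$, and $P(X+N\ge m^*)=P(X+L\ge n)$. If $n=1$, this is at least $P(L\ge1)\ge\al^*$. If $n\ge2$, Lemma \ref{l:facts} gives $\ta\ge\ta_n$, where
\[\frac1{\ta_n}=\frac{n^2+2n-1}{n(n-1)}=1+\frac3n+\frac2{n(n-1)}\le1+\frac3n+\frac9{2n^2}\le e^{3/n}.\]
By monotonicity in $\ta$ we may assume that $\ta=\ta_n$. Then $P(X=n-1)/P(X=n)=\mu/\ta\ge1$, so
\[P(X+L\ge n)\ge\frac{1-b}{1+b}P(X=n)+\frac b{1+b}P(X\ge n-1)\ge\ta_n^n\ge e^{-3}>\frac1{40}.\]

\emph{Case 2: $m_0<n-\frac12$ and $\lambda\le\frac1{20}$.} By \eqref{e:small}, $m^*\le\frac12+\tau$, where $\tau=3\lambda(1+b)\le0.3$. Also $P(X\ge1)\ge1-e^{-\lambda}\ge0.97\lambda$. Therefore
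\[P(X+N\ge m^*)\ge(1-\tau)P(X+L\ge1)\ge(1-\tau)\frac{b+0.97(1-b)\lambda}{1+b}.\]
If $b\ge0.1$, this is at least $0.7/11>\frac1{40}$. If $b\le0.1$, it is at least $\frac b{1+b}$, because $0.97(1-\tau)(1-b)\lambda\ge0.6\lambda$ and $\tau b\le0.33\lambda$.

\emph{Case 3: $m_0<n-\frac12$ and $\lambda\ge\frac1{20}$.} Let $M=\lfloor(n+1)\ta\rfloor$, which is a mode of $X$. Then $T$ is convex on $I=[M-\frac12,\infty)$, and $m_0-1\in I$ because $d\ge\frac12+\ta$. So there is $s\ge0$ such that
\[T(x)\ge T_0\big(1-s(x-m_0)\big)\quad\text{for all }x\in I,\]
where $T_0=T(m_0)\ge(1+c)/40$ by Lemma \ref{l:lower}. We also have $P(X\ge\lfloor n\ta\rfloor)\ge\frac12$ \citep{Kaas1980}. Since $M-1\le\lfloor n\ta\rfloor$ and $P(X=M-1)\le P(X=M)$, it follows that $T(M-\frac12)=P(X\ge M)\ge\frac14$. For $z=m_0+c\ge m^*$,
\[P(X+N\ge z)=\frac{1-b}{1+b}T(z)+\sum_{\ell\ge1}P(L=\ell)\big[T(z-\ell)+T(z+\ell)\big].\]

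Suppose that $s\le1/(1+c)$. Then $T(z)\ge T_0(1-sc)\ge\frac1{40}$. Each bracket is at least $2T_0(1-sc)\ge\frac2{40}$ if $z-\ell\in I$, and at least $\frac14$ otherwise. So the total is at least $\frac1{40}$.

Suppose that $s>1/(1+c)$. Each bracket is at least $T(z-1)\ge T_0(1+s(1-c))$. Since $c\le b$, the total is at least
\[T_0\,\frac{(1-b)(1-sc)+b(1+s(1-c))}{1+b}=T_0\,\frac{1+s(b-c)}{1+b}\ge\frac{T_0}{1+c}\ge\frac1{40}.\]

2) As $\ta_0\to0$, $P(X+N\ge\frac12)\to\frac b{1+b}<\al$, while $P(X+N\ge0)\ge\frac12>\al$. So $0<m<\frac12$ for small $\ta_0$. Let $\phi(x)=P(x+N\ge m)$. Its derivative is the density of $N$ at $x-m$, which is nonincreasing for $x\ge0$ and drops strictly at $x=m+\frac12\in(0,1)$. Thus $\phi$ is concave and not affine on $[0,n]$. Since $X$ takes both values $0$ and $n$ with positive probability, Jensen's inequality is strict, and $\phi(n\ta_0)>\EE\phi(X)=\al$.
\end{proof}

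\begin{proof}[Proof of Theorem \ref{t:uniform}.]
If every half-open arc of $\RR/\ZZ$ had probability at least its length, then taking complements would show that $N'$ is uniform modulo $1$. So there are $u\in\RR$ and $0<r<s<1$ such that the set $E=[u,u+s)+\ZZ$ satisfies $P(N'\in E)<r$.

Put $m=\lfloor n/2\rfloor+u$. For large $n$, continuity gives $\ta=\ta(n)$ with $P(X+N'\ge m)=\al$ for $X\sim\Bin(n,\ta)$. By the law of large numbers and the central limit theorem, $\ta\to\frac12$ and $(m-n\ta)/\sqrt{n/4}\to z=\Phi^{-1}(1-\al)$.

Let $\ta'=\ta+r/n$. Let $Y_i$ equal $\ta/\ta'$ with probability $\ta'$, and $0$ otherwise. Then $\EE Y_i=\ta$, and $S=X'-rX'/(n\ta')$ with $X'\sim\Bin(n,\ta')$. Since $r<s$, Chebyshev's inequality gives $P(S<X'-s)=O(1/n)$. Hence
\begin{align*}
P(S+N'\ge m)-\al\ge{}&\big[P(X'+N'\ge m)-P(X+N'\ge m)\big]\\
&-P(m\le X'+N'<m+s)-O(1/n).
\end{align*}
Let $k=\lceil m-N'\rceil$, and let $f_{n,v}$ be the pmf of $\Bin(n,v)$. Conditioning on $N'$, the first two terms on the right equal
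\[\EE\Big[n\int_\ta^{\ta'}f_{n-1,v}(k-1)\,dv\Big]-\EE\big[I(N'\in E)\,f_{n,\ta'}(k)\big].\]
For each fixed value of $N'$, the local limit theorem shows that $\sqrt n\,f_{n-1,v}(k-1)$ and $\sqrt n\,f_{n,\ta'}(k)$ tend to $2\Phi'(z)$, uniformly in $v\in[\ta,\ta']$. For large $n$, both are bounded by an absolute constant. By dominated convergence,
\[\liminf_{n\to\infty}\sqrt n\,\big(P(S+N'\ge m)-\al\big)\ge2\Phi'(z)\big(r-P(N'\in E)\big)>0 .\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smallest}.]
For integers $k\ge0$, put $p_k=P(|N|\le k/2)$. We use the following case of \citet[Corollary 11]{AwanRamasethu2024}: an $\ep$-DP noise gives probability at most $p_k$ to any interval $(x,x+k]$.

By Theorem \ref{t:uniform}, $N'$ is uniform modulo $1$, and in particular it has no atoms. Both this property and $\ep$-DP are preserved by shifts, so we may take $a=0$. Write $2y=k+\tau$ with $k\in\ZZ$ and $\tau\in[0,1)$. The case $\tau=0$ is the cited result, so let $\tau>0$. The set $E=(-y,-y+\tau]+\ZZ$ satisfies $P(N'\in E)=\tau$. Since $E$ is invariant under integer shifts, $N'$ is still an $\ep$-DP noise after conditioning on $N'\in E$, or on $N'\notin E$. The set $(-y,y]\cap E$ lies in $(-y,-y+k+1]$, and the set $(-y,y]\setminus E$ lies in $(y-k,y]$. Therefore
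\[P(|N'|\le y)\le\tau p_{k+1}+(1-\tau)p_k=P(|N|\le y),\]
where the equality holds because the density of $N$ is constant on $(\frac k2,\frac{k+1}2)$. The last sentence of the theorem is part 1) of Theorem \ref{t:level}.
\end{proof}

\end{document}
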